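# A Short Proof of the Regret Bound for Lazy Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The lazy zeroth-order method LAZO of Xiao, Ling and Chen reuses an old function value whenever that value passes a test. Their main theorem states that, if the test is nearly symmetric, both versions of the method have regret $\mathcal O(\sqrt{dT})$. We give a short, self-contained proof with the same assumptions and parameters, and with explicit constants. A bound on the step length reduces the two versions to one case. The rest follows from the invariance of the sphere under a reflection, a rotation and negation. The proof needs no surrogate loss, Stokes' theorem, concentration of measure or Poincaré inequality. The same lemmas give the nonconvex guarantee and cover adaptively chosen losses.

## 1 Introduction

A zeroth-order (ZO) method optimizes a function from its values alone. Each value has a cost, so it is attractive to use a value twice.

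The standard setting for this idea is online convex optimization (OCO) [2]. At time $t$ a learner picks $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^d$, pays $f_t(x_t)$, and may query $f_t$ at a few nearby points. Its performance is measured by the regret

$$
\mathcal R_T\triangleq\mathbb E\Big[\sum_{t=0}^T f_t(x_t)-\min_{z\in\mathcal X}\sum_{t=0}^T f_t(z)\Big].
$$

Two fresh queries per iteration give $\mathcal R_T=\mathcal O(\sqrt{dT})$ [5]. Xiao, Ling and Chen [1] introduced two rules, LAZOa and LAZOb, that sometimes replace the second query by an old one. They showed that both rules keep this rate under a symmetry assumption [1, Theorem 1].

Their proof derives a bias bound, a second moment bound and a regret bound for each rule separately. It also imports two results about the sphere, one based on Stokes' theorem and one on concentration of measure. This leads to the question

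> *How much of this machinery does the regret bound need?*

We show that one short induction and three changes of variable on the sphere are enough.

### 1.1 Related works

Three lines of work bear on the proof.

**ZO with reused queries.** The residual estimator of Zhang et al. [6] always reuses the previous value. LAZO switches between this estimator and the symmetric two-point estimator [4, 5]. The paper [1] is the closest to ours, and we know of no proof of its theorem other than its authors'. We keep two of their ideas: the bias comes only from the asymmetric part of the lazy region, and an induction bounds the LAZOa estimates.

**Mean of ZO estimators.** Following Flaxman, Kalai and McMahan [3], one usually averages the loss over a ball and identifies the mean of the estimator with the gradient of this surrogate by Stokes' theorem; see also [11]. The approximate subgradient inequality in our Lemma 2 is a known consequence. We prove it directly by pairing the endpoints of parallel chords. That pairing is familiar from the textbook proof of the divergence theorem, but here it is used without derivatives or volume integrals.

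**Second moment of ZO estimators.** Shamir [5] obtained the $\mathcal O(d)$ bound for the two-point estimator from concentration on the sphere, and [1] relies on his fourth moment lemma. Akhavan et al. [7] use the spherical Poincaré inequality instead, as do Dorn et al. [8]. That route gives a better constant than ours, but it takes the spectral gap of the sphere as an input. We use the rotation argument of Maurey and Pisier [9], which Bobkov and Volzone [10] have developed for rotationally invariant measures. It is especially short here because the two query points are half a turn apart.

### 1.2 Our contributions

- **C1)** We prove [1, Theorem 1] for both rules at once, with explicit constants. The rules enter the estimates only through a bound on the norm of a lazy estimate.
- **C2)** We replace both imported results by direct computations of a few lines. The whole proof is in Appendix A and invokes no result from the references.
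- **C3)** We deduce the nonconvex guarantee [1, Theorem 2] for all $d$ and $T$, and we extend the regret bound to adaptively chosen losses.

## 2 Lazy Queries and the Two-point Estimator

This section recalls the algorithm and states three of the four lemmas.

### 2.1 Preliminaries

Let $\mathbb B$ and $\mathbb S$ be the Euclidean unit ball and unit sphere in $\mathbb R^d$. The set $\mathcal X$ is closed and convex, $\Pi_{\mathcal X}$ is the projection onto it, $x_0\in\mathcal X$, and $T\ge1$. For a radius $\delta>0$, the two-point estimator and its mean are

$$
G_f(x,u)\triangleq\frac d{2\delta}\big(f(x+\delta u)-f(x-\delta u)\big)u,
\qquad
m_f(x)\triangleq\mathbb E\,G_f(x,u),
$$

where $u$ is uniform on $\mathbb S$.

At iteration $t$, LAZO draws a fresh uniform $u_t\in\mathbb S$ and queries $f_t$ at $w_t\triangleq x_t+\delta u_t$. Given a threshold $D>0$, call an iteration $t\geq1$ *lazy* if

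$$
|f_t(w_t)-f_{t-1}(w_{t-1})|\le
\begin{cases}
D\,\|w_t-w_{t-1}\| & \text{for LAZOa},\\
D\,\eta L & \text{for LAZOb}.
\end{cases}
\tag{1}
$$

Here $\eta$ is the stepsize and $L$ is the Lipschitz constant below. Iteration $0$ is not lazy. Set

$$
g_t^{(1)}\triangleq\frac d\delta\big(f_t(w_t)-f_{t-1}(w_{t-1})\big)u_t,
\qquad
g_t^{(2)}\triangleq G_{f_t}(x_t,u_t).
$$

The algorithm uses $g_t=g_t^{(1)}$ at lazy iterations and $g_t=g_t^{(2)}$ otherwise. It then moves to $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta g_t)$.

**Assumption 1 (Lipschitz continuity).** Every $f_t$ is $L$-Lipschitz.

**Assumption 2 (Bounded set).** $\mathcal X\subseteq R\,\mathbb B$.

**Assumption 3 (Convexity).** Every $f_t$ is convex.

As in the proofs of [1], Assumptions 1 and 3 apply on the set $\mathcal X+\delta\mathbb B$ where queries are made. The losses are a fixed sequence except in Sections 3.3 and 4. The parameters are those of [1]:

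$$
\eta=\frac R{L\sqrt{dT}},\qquad \delta=R\sqrt{\frac dT}.
\tag{2}
$$

### 2.2 Observation: Both rules cap the lazy estimate

The parameters (2) satisfy $\delta=\eta dL$. An estimate of norm at most $dL$ therefore moves the iterate by at most $\delta$, and the query point by at most $3\delta$. This turns the LAZOa test into a norm bound, which the LAZOb test already is. Define

$$
K\triangleq 3dD\ \ \text{for LAZOa},\qquad K\triangleq D\ \ \text{for LAZOb}.
$$

**Lemma 1 (Capped estimates).** *Suppose that Assumption 1 holds and $\delta=\eta dL$. For LAZOa, suppose also that $D\le L/3$. Then $\|g_t^{(2)}\|\le dL$ at every iteration, and $\|g_t^{(1)}\|\le K$ at every lazy iteration.*

After this lemma the two rules need no separate treatment.

### 2.3 Key idea: Reflect and rotate the direction

Reflect $u$ in the hyperplane orthogonal to $x-z$. The query point and its mirror image span a chord parallel to $x-z$. The component of $m_f(x)$ in this direction is a weighted average of the slopes of $f$ along such chords, and convexity bounds each slope from below.

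**Lemma 2 (Reflection).** *If $f$ is convex and $L$-Lipschitz on $\mathcal X+\delta\mathbb B$, then for all $x,z\in\mathcal X$,*

$$
f(x)-f(z)\le\langle m_f(x),x-z\rangle+2\delta L.
$$

Next, rotate $u$ to $-u$ along a random great circle. At each moment the velocity is a uniform tangent direction, so on average it picks up at most a $1/(d-1)$ fraction of the squared gradient.

**Lemma 3 (Rotation).** *If $f$ is $L$-Lipschitz on $x+\delta\mathbb B$, then $\mathbb E\|G_f(x,u)\|^2\le5dL^2$.*

## 3 Theoretical Analysis

We now pass from the two-point estimator to LAZO and state the guarantees.

### 3.1 Challenge: The test depends on the direction

The test (1) looks at $u_t$, so switching estimators can change the mean. Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything determined before $u_t$ is drawn, including $f_t$. Given this information, let $A_t\subseteq\mathbb S$ be the set of directions that make iteration $t$ lazy under the rule in use. Its largest symmetric subset is $A_t^s=A_t\cap(-A_t)$. Put

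$$
p_t\triangleq\mathbb P_t(u_t\in A_t\setminus A_t^s),\qquad P_T\triangleq\sum_{t=0}^T\mathbb E\,p_t .
$$

The remaining hypothesis of [1] reads as follows.

**Assumption 4 (Near symmetry).** $P_T=\mathcal O(\sqrt{T/d})$.

The difference $g_t^{(1)}-g_t^{(2)}$ is an odd function of $u_t$, so it averages to zero over $A_t^s$. This gives the last lemma.

**Lemma 4 (Negation).** *Under the hypotheses of Lemma 1,*

$$
\|\mathbb E_tg_t-m_{f_t}(x_t)\|\le(K+dL)\,p_t,
\qquad
\mathbb E_t\|g_t\|^2\le M\triangleq K^2+5dL^2 .
$$

### 3.2 Results in online convex optimization

Lemmas 2 and 4 feed directly into the telescoping argument for online gradient descent [2].

**Theorem 1 (Convex case).** *Let Assumptions 1–3 hold and use the parameters (2). For LAZOa, let $D\le L/3$. Then both rules satisfy*

$$
\mathcal R_T\le\Big(11+\frac{K^2}{dL^2}\Big)RL\sqrt{dT}+2R(K+dL)P_T .
\tag{3}
$$

*In particular, let Assumption 4 hold, and take $D=\mathcal O(L/\sqrt d)$ with $D<L/\sqrt{10}$ for LAZOa, or $D=\mathcal O(\sqrt d\,L)$ for LAZOb. Then*

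$$
\mathcal R_T=\mathcal O\big(RL\sqrt{dT}\big).
$$

The second statement is [1, Theorem 1]. It holds for every $d\ge1$ and $T\ge1$, and the losses need not be differentiable.

### 3.3 Results in nonconvex stochastic optimization

Now let $\mathcal X=\mathbb R^d$ and $f_t=F(\cdot\,;\xi_t)$, where each $\xi_t$ is a fresh independent copy of a random variable $\xi$. The objective is $f\triangleq\mathbb E F(\cdot\,;\xi)$. Write $\Delta\triangleq f(x_0)-\inf f$. We take $\Delta$ to be finite, as the proof in [1] implicitly does.

**Assumption 5 (Smoothness).** The gradient of $f$ is $\mu$-Lipschitz.

**Theorem 2 (Nonconvex case).** *Let Assumptions 1 and 5 hold and use (2) with $R=1$. For LAZOa, let $D\le L/3$. Then both rules satisfy*

$$
\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|^2\le\Big(\Delta+7\mu+\frac{\mu K^2}{dL^2}\Big)L\sqrt{dT}+L(K+dL)P_T .
$$

*Under Assumption 4 and the thresholds in the second part of Theorem 1, this is $\mathcal O(\sqrt{dT})$.*

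This recovers [1, Theorem 2]. The estimate derived there has an additional term $\delta^2\mu^2d^2T/4=\mu^2d^3/4$, which is $\mathcal O(\sqrt{dT})$ only when $T=\Omega(d^5)$. The chord identity behind Lemma 2 avoids that term by bounding the bias of the two-point estimator independently of $d$. A bias bound of this kind also appears in [7, Lemma 6].

## 4 Extension to Adaptive Losses

In the OCO game, $f_t$ may be chosen after seeing $x_t$ and the past, though before $u_t$ is drawn. The best point in hindsight is then random. Lemma 2 holds for all $z$ simultaneously, so a standard martingale estimate covers this case.

**Corollary 1.** *For adaptively chosen losses, (3) holds with the additional term $R\sqrt{(T+1)M}$. The second statement of Theorem 1 is unchanged.*

## 5 Conclusions

The regret bound for LAZO depends on two properties of the test: it accepts only estimates of norm $\mathcal O(\sqrt d\,L)$, and it rarely separates a direction from its negative. The proof applies to any other test with these two properties. As in [1], the second property is assumed. It would be useful to derive it from conditions on the losses.

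---

# Supplementary Material

## A Proofs for online convex optimization

We use one fact about spheres. If $v$ is a uniform unit vector in a $k$-dimensional Euclidean space and $e$ is a fixed unit vector in that space, then $\mathbb E\langle v,e\rangle^2=1/k$. Indeed, the $k$ squared coordinates of $v$ have equal means and sum to one.

### A.1 Proof of Lemma 1

The Lipschitz condition gives $\|g_t^{(2)}\|\le dL$. At a lazy iteration of LAZOb, (1) gives $\|g_t^{(1)}\|\le dD\eta L/\delta=D$.

For LAZOa, suppose that $\|g_{t-1}\|\le dL$, which is true for $t=1$. The projection is nonexpansive, so

$$
\|w_t-w_{t-1}\|\le\eta dL+2\delta=3\delta .
$$

If iteration $t$ is lazy, (1) gives $\|g_t^{(1)}\|\le3dD\le dL$. Hence $\|g_t\|\le dL$ whether or not it is lazy, and the induction continues. ∎

### A.2 Proof of Lemma 2

For a unit vector $e$, let $u'\triangleq u-2\langle u,e\rangle e$. The chord joining $x+\delta u'$ and $x+\delta u$ is parallel to $e$ and almost surely has positive length. The slope of $f$ along it, in the direction $e$, is

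$$
\sigma(u)\triangleq\frac{f(x+\delta u)-f(x+\delta u')}{2\delta\langle u,e\rangle}.
$$

Both $-u$ and $u'$ are uniform on $\mathbb S$, and both have inner product $-\langle u,e\rangle$ with $e$. Therefore $\mathbb E[f(x-\delta u)\langle u,e\rangle]=\mathbb E[f(x+\delta u')\langle u,e\rangle]$. Substituting this in the definition of $m_f$ gives

$$
\langle m_f(x),e\rangle=\mathbb E\big[d\langle u,e\rangle^2\,\sigma(u)\big].
\tag{4}
$$

The weights $d\langle u,e\rangle^2$ are nonnegative and have mean one.

The lemma is trivial for $x=z$, so let $x-z=re$ with $r>0$. Write the chord as $[y,y+\ell e]$ with $\ell>0$. Then $y$ is at distance $\delta$ from $x$, and $y-re$ is at distance $\delta$ from $z$. The slopes of a convex function are nondecreasing along a line, so

$$
\sigma(u)\ge\frac{f(y)-f(y-re)}r\ge\frac{f(x)-f(z)-2\delta L}r .
$$

Insert this in (4) and multiply by $r$. ∎

### A.3 Proof of Lemma 3

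For $d=1$ we have $\|G_f\|\le L$, so let $d\ge2$. We may assume that $f$ is smooth with $\|\nabla f\|\le L$. Indeed, composing $f$ with the projection onto $x+\delta\mathbb B$ and mollifying gives such functions converging uniformly to $f$ on that ball.

Let $(u,v)$ be a uniformly random orthonormal pair, and set

$$
u_\theta\triangleq u\cos\theta+v\sin\theta,\qquad v_\theta\triangleq-u\sin\theta+v\cos\theta .
$$

Then

$$
f(x-\delta u)-f(x+\delta u)=\delta\int_0^\pi\langle\nabla f(x+\delta u_\theta),v_\theta\rangle\,\mathrm d\theta .
$$

For each $\theta$, the pair $(u_\theta,v_\theta)$ is again a uniformly random orthonormal pair. Given $u_\theta$, the vector $v_\theta$ is thus a uniform unit vector in $u_\theta^\perp$, so the integrand has mean square at most $L^2/(d-1)$. By Cauchy–Schwarz,

$$
\mathbb E\|G_f(x,u)\|^2\le\frac{d^2}{4}\cdot\frac{\pi^2L^2}{d-1}\le\frac{\pi^2}2\,dL^2\le5dL^2. \qquad ∎
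$$

### A.4 Proof of Lemma 4

Lemma 1 gives $\|g_t\|^2\le K^2+\|g_t^{(2)}\|^2$, so the second bound follows from Lemma 3.

The first bound is trivial for $t=0$. For $t\ge1$, fix the past and $f_t$, and regard $g_t^{(1)}-g_t^{(2)}$ as a function of $u=u_t$:

$$
h(u)=\frac d\delta\Big(\frac{f_t(x_t+\delta u)+f_t(x_t-\delta u)}2-f_{t-1}(w_{t-1})\Big)u .
$$

Since $h$ is odd and $A_t^s$ is symmetric,

$$
\mathbb E_tg_t-m_{f_t}(x_t)=\mathbb E_t[h\,\mathbf 1_{A_t}]=\mathbb E_t[h\,\mathbf 1_{A_t\setminus A_t^s}].
$$

On $A_t$ we have $\|h\|\le K+dL$ by Lemma 1. ∎

### A.5 Proof of Theorem 1

Let $z\in\mathcal X$. Since $\|x_t-z\|\le2R$, Lemmas 2 and 4 give

$$
f_t(x_t)-f_t(z)\le\langle\mathbb E_tg_t,x_t-z\rangle+2\delta L+2R(K+dL)p_t .
\tag{5}
$$

Expanding $\|x_{t+1}-z\|^2\le\|x_t-\eta g_t-z\|^2$ and summing over $t$ gives

$$
\sum_{t=0}^T\langle g_t,x_t-z\rangle\le\frac{2R^2}\eta+\frac\eta2\sum_{t=0}^T\|g_t\|^2 .
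\tag{6}
$$

Let $z$ minimize $\sum_tf_t$ over $\mathcal X$. Sum (5), take expectations, and apply (6) with $\mathbb E\|g_t\|^2\le M$:

$$
\mathcal R_T\le\frac{2R^2}\eta+(T+1)\Big(\frac{\eta M}2+2\delta L\Big)+2R(K+dL)P_T .
$$

By (2), each of $R^2/\eta$, $T\eta dL^2$ and $T\delta L$ equals $RL\sqrt{dT}$. Together with $T+1\le2T$, this proves (3).

For the second statement, note that $L/\sqrt{10}<L/3$ and that both thresholds give $K=\mathcal O(\sqrt d\,L)$. Hence $K^2/(dL^2)=\mathcal O(1)$, and $(K+dL)P_T=\mathcal O(L\sqrt{dT})$ by Assumption 4. ∎

## B Proof for nonconvex stochastic optimization

We prove Theorem 2. Lemmas 1, 3 and 4 and identity (4) use neither convexity of the losses nor boundedness of $\mathcal X$.

By the mean value theorem, each slope in (4) equals $\langle\nabla f(y),e\rangle$ for some $y\in x+\delta\mathbb B$. It is therefore within $\mu\delta$ of $\langle\nabla f(x),e\rangle$. Since $e$ is arbitrary,

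$$
\|m_f(x)-\nabla f(x)\|\le\mu\delta .
$$

The sample $\xi_t$ is independent of $x_t$ and $m_f$ is linear in $f$, so $\mathbb E[m_{f_t}(x_t)\mid x_t]=m_f(x_t)$. Also $\|\nabla f\|\le L$. Hence Lemma 4 gives

$$
\mathbb E\langle\nabla f(x_t),g_t\rangle\ge\mathbb E\|\nabla f(x_t)\|^2-\mu\delta L-L(K+dL)\,\mathbb Ep_t .
$$

Smoothness gives $f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),g_t\rangle+\tfrac12\mu\eta^2\|g_t\|^2$. Taking expectations and summing,

$$
\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac\Delta\eta+(T+1)\,\mu\Big(\frac{\eta M}2+\delta L\Big)+L(K+dL)P_T .
$$

Substitute (2) with $R=1$ and use $T+1\le2T$. ∎

## C Proof for adaptive losses

We prove Corollary 1. Inequalities (5) and (6) hold on each sample path for all $z\in\mathcal X$, so they hold for the random minimizer $z$. With $\zeta_t\triangleq\mathbb E_tg_t-g_t$, replacing $\mathbb E_tg_t$ by $g_t$ in the sum of (5) leaves the term

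$$
\sum_{t=0}^T\langle\zeta_t,x_t-z\rangle\le\sum_{t=0}^T\langle\zeta_t,x_t\rangle+R\,\Big\|\sum_{t=0}^T\zeta_t\Big\| .
$$

The first sum on the right has mean zero. The $\zeta_t$ are martingale differences, so

$$
\mathbb E\Big\|\sum_{t=0}^T\zeta_t\Big\|^2=\sum_{t=0}^T\mathbb E\|\zeta_t\|^2\le(T+1)M .
$$

The additional expected regret is therefore at most $R\sqrt{(T+1)M}$. This is $\mathcal O(RL\sqrt{dT})$ when $K=\mathcal O(\sqrt d\,L)$. ∎
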